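# Beyond Admissible Worlds: When JEPAs Recover Unbalanced Products of Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-matched Joint-Embedding Predictive Architecture (JEPA) aligns positive pairs while its representation follows the latent distribution. Nicollier et al. (2026) proved linear recovery for *linearly admissible* worlds, whose coordinates are the slowest modes of the pair dynamics. This condition rejects every flat torus with unequal radii and every product of two different spheres. We ask whether these rejected worlds are recovered nonetheless. Every product of circles, every product of spheres of a common dimension, and every anisotropic Gaussian is recovered up to an orthogonal symmetry at every noise level, however many nonlinear modes are slower than its fast coordinates. For two spheres of arbitrary dimensions we obtain a complete classification: recovery holds at all noise levels exactly when the ratio of the radii avoids an explicit interval. For $\mathbb S^1(r)\times\mathbb S^2(1)$, this interval is $1/\sqrt2<r<\pi/4$. Inside the interval there is a single transition, which occurs only after the pair correlation has fallen below $1/2$. The proofs replace the spectral variational principle by a majorization inequality derived from mutual information.

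## 1 Introduction

Recent JEPAs avoid collapse by prescribing the distribution of the representation (Balestriero and LeCun, 2025). Klindt et al. (2026) showed that this suffices to recover isotropic Gaussian latent variables linearly. Nicollier et al. (2026) carried the result to manifolds. Their guarantee requires an isotropic latent distribution whose ambient coordinates fill the first nonconstant eigenspace of the Langevin generator.

This requirement is rigid. Their Appendix C shows that a product of two spheres satisfies it only when the two factors have the same dimension and radius. It therefore excludes an arm whose two joints move at different speeds, and a state made of one angle and one viewing direction. Their converse theorem does not decide these cases, because it assumes that the spectral lower bound on the loss is attained.

Does recovery actually fail in these unbalanced worlds? One might expect so. On a long, thin torus, many harmonics of the slow angle are more predictable than the fast angle, and an encoder constrained only in its covariance prefers them. We show that matching the full distribution removes this advantage at every noise level. We also find a different failure, which needs no slow harmonics: two spheres of different dimensions and similar speeds can exchange coordinates.

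Our contributions are:

- We prove global linear identifiability at every lag for products of spheres and Gaussian lines in which slower factors are no more curved than faster ones. The number of factors and the spread of their rates are unrestricted.
- We classify the products of two spheres that are identifiable at every lag, and we describe the transition in all remaining ones.
- We prove approximate recovery with squared error linear in the excess loss, and derive a marginal target that identifies Gaussian or angular factors with arbitrary timescales.

## 2 Related Work

**Positioning.** The finite-lag guarantees of Klindt et al. (2026) and Nicollier et al. (2026) bound the loss using only the mean and covariance of the representation. Section 5 shows that no fixed number of moments could give our results. Klindt et al. (2026, Appendix E) also prove, by a Jacobian inequality, that isometries minimize the infinitesimal-noise loss among density-preserving diffeomorphisms of Euclidean space. We treat measurable maps at every finite lag, and borrow their argument for the equality case.

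**Unequal timescales.** Competition between harmonics of slow sources and faster sources is familiar in slow feature analysis (Sprekeler et al., 2014). Unequal rates also obstruct the contrastive identifiability theory of Zimmermann et al. (2021); see Rusak et al. (2025).

The closest JEPA result is due to Wang and Gao (2026), who study Gaussian factors with a diagonal predictor. They prove global recovery from marginal constraints when $\rho_{\max}^2<\rho_{\min}$, and show that an isotropic Gaussian target eventually loses even local stability as the rates separate. To cover arbitrary distinct rates, they constrain the joint law of the pair and assume an information-preserving encoder. We need neither assumption, but our target depends on the rates. Kang et al. (2026) study anisotropic targets for planning.

**Information and correlation inequalities.** Our main inequality follows the pattern of a rate–distortion converse, with parameters chosen by reverse water-filling (Cover and Thomas, 2006). It uses the variational information bound of Barber and Agakov (2003) and a theorem of Hartman and Watson (1974) on Bessel functions. Bounds on Bessel ratios are classical (Amos, 1974), and we prove the comparison that we need. The Gaussian correlation estimate inside Lemma A.3 is known from work on Grothendieck inequalities (Briët et al., 2011).

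## 3 The World and the Learner

We use the framework of Nicollier et al. (2026), without its isotropy assumption.

### 3.1 The World

**Definition 3.1 (Product world).** A product world is a finite product $(\mathcal M,p)=\prod_{i=1}^k(\mathcal M_i,p_i)$, with $\mathcal M_i\subseteq\mathbb R^{n_i}$ and $d=\sum_i n_i$. Each factor has a scale $r_i>0$ and is of one of two kinds.

1. **Sphere.** Here $\mathcal M_i=\mathbb S^{m_i}(r_i)$ with $m_i\ge1$, and $p_i$ is uniform. We set $n_i=m_i+1$ and $\kappa_i=r_i^{-2}$.
2. **Gaussian line.** Here $\mathcal M_i=\mathbb R$ and $p_i=\mathcal N(0,r_i^2)$. We set $m_i=n_i=1$ and $\kappa_i=0$.

We call $\kappa_i$ the *curvature* of the factor and $\lambda_i=m_i/r_i^2$ its *rate*.

A positive pair $(Z,Z')$ consists of two states, a lag $t>0$ apart, of the stationary diffusion with generator

$$D_p=\Delta_{\mathcal M}+\langle\nabla\log p,\nabla\,\cdot\,\rangle .$$

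The coordinates of factor $i$ are eigenfunctions of $-D_p$ with eigenvalue $\lambda_i$. Their correlation across a pair is $\rho_i=e^{-\lambda_it}$.

### 3.2 The Learner

The observation map $g$ is assumed to have a measurable inverse. Choosing an encoder $f$ then amounts to choosing a measurable map $h=f\circ g:\mathcal M\to\mathcal M$. We call $h$ *feasible* if $h_\#p=p$, and we identify maps that agree almost everywhere. The learner minimizes

$$\mathcal L_t(h)=\mathbb E\|h(Z')-h(Z)\|^2$$

over feasible maps.

The world is *linearly identifiable at lag $t$* if the minimizers are exactly the maps $h(z)=Qz$ with $Q\in O(d)$ and $Q_\#p=p$.

## 4 Main Results

The rates rank the factors by how predictable they are. A second ranking measures how much linear correlation each output block can carry. Our results concern the agreement of these rankings. All proofs are in the appendices.

Let

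$$\chi(n)=\sqrt2\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}$$

be the mean norm of a standard Gaussian vector in $\mathbb R^n$. Put $b_i=\chi(n_i)^2$ for a sphere and $b_i=1$ for a line. The *Gaussian scale* of factor $i$ is

$$s_i=r_i^2/b_i .$$

For a sphere, $s_i$ is the variance of the isotropic Gaussian whose mean norm is $r_i$.

**Definition 4.1 (Concordant world).** A product world is *concordant* if $\lambda_i<\lambda_j$ implies $s_i\ge s_j$. It is *strictly concordant* if $\lambda_i<\lambda_j$ implies $s_i>s_j$.

**Necessary conditions.** Take two spherical factors with $n_i<n_j$, and write $z_j=r_j(v,v')$ with $v\in\mathbb R^{n_i}$. The *exchange map* fixes all other factors and sets

$$h^{\rm ex}_i(z)=r_i\frac{v}{\|v\|},\qquad h^{\rm ex}_j(z)=r_j\Big(\|v\|\frac{z_i}{r_i},\ v'\Big). \tag{1}$$

It stores the lower-dimensional factor inside the output block of the other one.

**Theorem 4.2 (Exchange obstruction).** Suppose that two spherical factors satisfy $\lambda_i<\lambda_j$ and $s_i<s_j$. Then $n_i<n_j$ and the exchange map is feasible. Its loss is strictly smaller than that of every feasible affine map whenever

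$$t>t_*:=\frac1{\lambda_j-\lambda_i}\log\frac{r_j^2}{b_i(s_j-s_i)} .$$

Thus a product of spheres that is identifiable at every lag must be concordant.

**Sufficient conditions.** The following is our main result.

**Theorem 4.3 (Linear identifiability at every lag).** A product world is linearly identifiable at every lag $t>0$ under any one of the following conditions.

- **(a) Ordered curvatures.** Whenever $\lambda_i<\lambda_j$, we have $\kappa_i\le\kappa_j$.
- **(b) Close rates.** The world is concordant and $\lambda_{\max}\le2\lambda_{\min}$.
- **(c) Two rates.** The world is concordant and has at most two distinct rates.

Condition (a) implies strict concordance.

Condition (a) is immediate for the following families.

**Corollary 4.4 (Unbalanced worlds).** The following worlds are linearly identifiable at every lag:

- products of spheres of a common dimension and arbitrary radii, including all products of circles;
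- products of spheres of a common radius and arbitrary dimensions;
- the Gaussian worlds $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

Theorems 4.2 and 4.3(c) together settle the case of two spheres.

**Corollary 4.5 (Classification for two spheres).** Let $m_1\le m_2$. The world $\mathbb S^{m_1}(r_1)\times\mathbb S^{m_2}(r_2)$ is linearly identifiable at every lag if and only if its radii lie outside the window

$$\frac{m_1}{m_2}<\frac{r_1^2}{r_2^2}<\frac{\chi(m_1+1)^2}{\chi(m_2+1)^2}. \tag{2}$$

Linear admissibility requires both equal rates, $r_1^2/r_2^2=m_1/m_2$, and isotropy, $r_1^2/r_2^2=(m_1+1)/(m_2+1)$. The window lies between these two values and contains neither.

**Approximate recovery.** A linear stability estimate survives even when nonlinear modes have exactly the same eigenvalue as a coordinate.

**Theorem 4.6 (Approximate linear identifiability).** Suppose that the world is strictly concordant and satisfies one of the conditions of Theorem 4.3. For each $t>0$ there is a constant $C$, depending only on the world and $t$, with the following property. If $h$ is feasible and $\mathcal L_t(h)\le\mathcal L_t(\mathrm{id})+\varepsilon$, then some invertible matrix $B$ satisfies

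$$\|h-Bz\|_{L^2(p)}^2+\|B^{-1}h-z\|_{L^2(p)}^2\le C\varepsilon .$$

**The role of the lag.** Inside the window, recovery fails only for weakly correlated pairs.

**Theorem 4.7 (A single transition).** Consider two spheres satisfying (2).

1. There is a lag $t_c\le t_*$ with $e^{-\lambda_1t_c}<1/2$ such that the world is linearly identifiable for $t<t_c$, while no affine map is optimal for $t>t_c$.
2. Let $h_t$ be feasible maps with $\mathcal L_t(h_t)\le\mathcal L_t(h^{\rm ex})$. As $t\to\infty$, the $R^2$ of the best affine probe from $h_t(Z)$ to the first factor converges to
$$\gamma=\frac{b_1/n_1}{b_2/n_2}<1 .$$

In particular, *every* product of two spheres is linearly identifiable whenever its slower factor has correlation at least $1/2$. For $\mathbb S^1(r)\times\mathbb S^2(1)$, the window is $1/\sqrt2<r<\pi/4$ and $\gamma=3\pi^2/32\approx0.925$.

## 5 Why the Full Target Distribution Matters

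Consider a torus with angles $\varphi_1,\varphi_2$ and radii $r_1>ar_2$, where $a$ is a positive integer. The map

$$h=\big(r_1e^{\mathrm i\varphi_1},\,r_2e^{\mathrm ia\varphi_1}\big)$$

discards the second angle. It has smaller loss than the identity at every lag, since $a^2/r_1^2<1/r_2^2$. Each output block is uniform on its circle. Moreover, all joint moments of degree at most $a$ agree with those of the target, because $u+av=0$ has no nonzero integer solution with $|u|+|v|\le a$.

Hence neither blockwise matching nor matching moments up to a fixed degree can yield Corollary 4.4. Our proof uses the independence of the output blocks, which forces them to share the information carried by a noisy copy of the state.

The theorem also suggests a target when the factors move at different speeds.

**Corollary 5.1 (A target for unequal timescales).** Let $U_1,\dots,U_k$ be independent standard Gaussians under Ornstein–Uhlenbeck transitions, or independent uniform points of the unit circle under Brownian transitions. Let their coordinate correlations be $\rho_i\in(0,1)$. Take as target the law of $(r_1U_1,\dots,r_kU_k)$, where

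$$r_i^2=\frac1{\log(1/\rho_i)} .$$

Then every optimal representation is an invertible linear function of $U$. If the $\rho_i$ are distinct, its $i$-th block equals $r_iU_i$ up to an orthogonal map of that block.

Indeed, the rescaled state is a product world at lag $1$ that satisfies Theorem 4.3(a), and an orthogonal symmetry commutes with its covariance. Since a common rescaling of the target does not affect recovery, only the ratios of the log-correlations need to be known.

## 6 Conclusion

Linear recovery extends well beyond linearly admissible worlds. Products of circles and Gaussian worlds are recovered at every lag and every aspect ratio. For two spheres, the only exceptions lie in an explicit window of radii, where an exchange of coordinates wins at large lags.

One case is left open. We do not know whether concordance suffices for every product of spheres. Our results miss the products that have at least three rates, a rate ratio greater than two, and unordered curvatures. All statements here concern population optima under exact distribution matching.

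## Appendix A: Spectral and Information Inequalities

Throughout, $h$ is feasible, $U_i=Z_i/r_i$, and $Y_i=h_i(Z)/r_i$. The vector $Y$ has the same law as $U$. Its blocks are therefore independent and centered, with covariance $I_{n_i}/n_i$. We write $\|\cdot\|_2$ for the $L^2(p)$ norm.

### A.1 The spectral profile

The space $L^2(p)$ has an orthogonal basis of products of spherical harmonics and Hermite polynomials. A product of degrees $\alpha=(\alpha_1,\dots,\alpha_k)$ is an eigenfunction of $-D_p$ with eigenvalue

$$\sum_j\lambda_j\mu_j(\alpha_j),\qquad 
\mu_j(a)=\begin{cases}a(a+m_j-1)/m_j&\text{for a sphere},\\ a&\text{for a line}.\end{cases}$$

Here $\mu_j(0)=0$, $\mu_j(1)=1$, and $\mu_j(a)\ge2$ for $a\ge2$. We call a mode *nonlinear* if $\sum_j\alpha_j\ge2$. A nonlinear mode with eigenvalue $\ell$ has $\ell\ge2\lambda_{\min}$ and involves only factors of rate strictly below $\ell$.

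Let $\Pi_\ell$ be the projection onto the eigenspace of $\ell$. Define a random variable $\Lambda_i$ by $\mathbb P(\Lambda_i=\ell)=\|\Pi_\ell Y_i\|_2^2$. Then $\Lambda_i\ge\lambda_{\min}$ and

$$\mathcal L_t(h)=2\sum_ir_i^2\big(1-\mathbb Ee^{-t\Lambda_i}\big). \tag{3}$$

For the identity, $\Lambda_i=\lambda_i$. The *spectral profile* of $h$ is

$$S=\sum_iS_i,\qquad S_i(\theta)=r_i^2\big(\mathbb E\min(\Lambda_i,\theta)-\min(\lambda_i,\theta)\big).$$

Since $1-e^{-t\ell}=t^2\int_0^\infty\min(\ell,\theta)e^{-t\theta}\,d\theta$, we have

$$\mathcal L_t(h)-\mathcal L_t(\mathrm{id})=2t^2\int_0^\infty S(\theta)e^{-t\theta}\,d\theta. \tag{4}$$

The profile is continuous and is affine between consecutive eigenvalues, where

$$S_i'(\ell)=r_i^2\big(\mathbf 1\{\lambda_i\le\ell\}-\mathbb P(\Lambda_i\le\ell)\big). \tag{5}$$

Consequently, $S$ vanishes on $[0,\lambda_{\min}]$, is concave between consecutive rates, and is nondecreasing after $\lambda_{\max}$. The majorization inequality that we seek is $S\ge0$, and it suffices to check it at the rates.

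**Lemma A.1 (Rigidity).** If $S\equiv0$, then $h(z)=Qz$ for some $Q\in O(d)$.

*Proof.* By (5), the measures $\sum_ir_i^2\operatorname{law}(\Lambda_i)$ and $\sum_ir_i^2\delta_{\lambda_i}$ coincide. Thus $h$ is a finite sum of eigenfunctions. This smooth version takes values in the closed set $\mathcal M$, and

$$\mathbb E\|dh\|_F^2=\sum_ir_i^2\,\mathbb E\Lambda_i=\sum_ir_i^2\lambda_i=\dim\mathcal M .$$

By Sard's theorem and feasibility, almost every point is regular. Near a regular point, $h$ is a diffeomorphism. Since $p(h(E))\ge p(E)$ for small balls $E$, its Jacobian satisfies $\operatorname{Jac}h(z)\ge p(z)/p(h(z))$. Applying $\sigma^2\ge1+2\log\sigma$ to the singular values of $dh$ gives

$$\|dh\|_F^2\ \ge\ \dim\mathcal M+2\log\operatorname{Jac}h\ \ge\ \dim\mathcal M+2\log p-2\log(p\circ h).$$

The two outer expressions have the same finite expectation. Hence $dh$ is isometric and $p\circ h=p$, first almost everywhere and then everywhere. A density-preserving local isometry commutes with $D_p$, so $-D_ph_i=\lambda_ih_i$.

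We now induct over the rates. Fix a rate $\lambda$, and let $z_<$ and $h_<$ collect the blocks of smaller rate. Suppose that $h_<=Bz_<$. The square matrix $B$ is invertible, because $h_<(Z)$ has nondegenerate covariance. If $\lambda_i=\lambda$, then $Y_i$ is centered and independent of $h_<(Z)$, hence of $Z_<$. It is therefore orthogonal to every nonlinear mode with eigenvalue $\lambda$. Thus $h_i$ is linear in the coordinates of rate $\lambda$.

It follows that $h(z)=Qz$. Every vector of $\mathbb R^d$ is tangent to $\mathcal M$ at some point, and $dh$ is isometric. Hence $Q\in O(d)$. ∎

### A.2 Linear modes

**Lemma A.2 (Gaussian norm constants).** For a sphere, $m_i<b_i<n_i$. For two spheres with $n_1<n_2$, put

$$\zeta=\frac{b_1/m_1}{b_2/m_2},\qquad\gamma=\frac{b_1/n_1}{b_2/n_2}.$$

Then $1<\zeta<\pi/2$ and $\gamma\le\zeta^{-1/3}<1$.

*Proof.* The function $\chi$ is strictly increasing and satisfies $\chi(n)\chi(n+1)=n$. Hence

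$$\frac{b_i}{m_i}=\frac{\chi(n_i)}{\chi(n_i-1)}>1,\qquad\frac{b_i}{n_i}=\frac{\chi(n_i)}{\chi(n_i+1)}<1 .$$

The integral formula for the trigamma function gives

$$-(\log\chi)''(n)=\int_0^\infty\frac{ve^{-nv}}{1+e^{-v}}\,dv .$$

So, for $n\ge2$, the second difference $\Delta(n)=\log\frac{\chi(n)^2}{\chi(n-1)\chi(n+1)}$ is the Laplace transform of a positive function. It is positive and log-convex. Since $\Delta(2)=\log(\pi^2/8)$ and $\Delta(3)=\log(32/(3\pi^2))$, we obtain

$$\frac{\Delta(n+1)}{\Delta(n)}\ge\frac{\Delta(3)}{\Delta(2)}=0.369\ldots>\frac13 .$$

Telescoping gives

$$\log\zeta=\sum_{n=n_1}^{n_2-1}\Delta(n),\qquad-\log\gamma=\sum_{n=n_1}^{n_2-1}\Delta(n+1).$$

Thus $\zeta>1$ and $\gamma\le\zeta^{-1/3}$. In particular, $b_i/m_i$ decreases with the dimension, so $\zeta<b_1/m_1\le\chi(2)^2=\pi/2$. ∎

Let

$$q_{ij}=n_j\big\|\mathbb E[Y_iU_j^\top]\big\|_F^2$$

be the squared norm of the projection of $Y_i$ onto the linear functions of factor $j$.

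**Lemma A.3 (Linear correlations).** We have

$$\sum_jq_{ij}\le1,\qquad\sum_in_iq_{ij}\le n_j,\qquad\sum_ib_iq_{ij}\le b_j. \tag{6}$$

Moreover, let $\emptyset\ne J\subseteq J'$ be sets of factors. Put $s_*=\min_{j\in J}s_j$ and $q_i=\sum_{j\in J}q_{ij}$. Then

$$\sum_{i\in J'}r_i^2q_i\le\sum_{j\in J}r_j^2-\sum_{i\in J'\setminus J}(s_*-s_i)b_iq_i. \tag{7}$$

*Proof.* The first two bounds in (6) are Bessel's inequality for $Y_i$ and for $U_j$.

For the third, multiply each spherical block $Y_i$ by an independent chi variable with $n_i$ degrees of freedom, and leave the Gaussian blocks unchanged. The resulting vector $G$ is standard Gaussian in $\mathbb R^d$. The matrix $W=\mathbb E[GU_j^\top]$ satisfies

$$n_j\|W\|_F^2=\sum_ib_iq_{ij}.$$

If factor $j$ is a line, Bessel's inequality gives $\|W\|_F^2\le1$. If it is a sphere, let $\sigma_1,\dots,\sigma_{n_j}$ be the singular values of $W$, and let the $\xi_a$ be independent standard Gaussians. Then

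$$\|W\|_F^2=\mathbb E\langle W^\top G,U_j\rangle\le\mathbb E\Big(\sum_a\sigma_a^2\xi_a^2\Big)^{1/2}\le\frac{\chi(n_j)}{\sqrt{n_j}}\|W\|_F .$$

The last step holds because the expectation is a symmetric concave function of the $\sigma_a^2$. This proves (6).

Finally, $q_i\le1$ and $\sum_{i\in J'}b_iq_i\le\sum_{j\in J}b_j$. Inserting these bounds into

$$\sum_{i\in J'}r_i^2q_i=s_*\sum_{i\in J'}b_iq_i+\sum_{j\in J}(s_j-s_*)b_jq_j-\sum_{i\in J'\setminus J}(s_*-s_i)b_iq_i$$

gives (7). ∎

### A.3 Information weights

On the unit sphere $\mathbb S^m$, the von Mises–Fisher law with direction $u$ and concentration $\beta$ has density $v\mapsto e^{\beta\langle u,v\rangle-\psi(\beta)}$ with respect to the uniform law. Its mean is $A(\beta)u$, where

$$A=\psi'=I_{\nu+1}/I_\nu,\qquad\nu=(m-1)/2,$$

and $I_\nu$ is the modified Bessel function. We use the following standard facts (Mardia and Jupp, 2000). The function $A$ increases from $0$ to $1$, it satisfies $A(\beta)\sim\beta/(m+1)$ at zero, and

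$$0<A'=1-A^2-mA/\beta. \tag{8}$$

For $c\in[0,1)$, define the *weight* of factor $i$ as follows. For a line, $\omega_i(c)=1/(1-c)$. For a sphere,

$$\omega_i(c)=\beta/A(\beta)\quad\text{where }A(\beta)^2=c,$$

extended continuously to $c=0$. In both cases $\omega_i(0)=n_i$. For $x\in(0,1]$, define $\eta_i(x)$ by

$$\omega_i(1-x)=\frac{m_i\big(1+\eta_i(x)\big)}{x}.$$

**Lemma A.4 (Comparison of weights).** Each $\omega_i$ is increasing, and

$$0\le\eta_i(\lambda_i/\theta)\le\kappa_i/\theta\qquad\text{for }\theta\ge\lambda_i .$$

In particular, $\eta_i(x)\le x$. If $\lambda_i\le\lambda_j\le\theta$ and $\kappa_i\le\kappa_j$, then $\eta_i(\lambda_i/\theta)\le\eta_j(\lambda_j/\theta)$.

*Proof.* For a line, $\eta_i=0$. Consider a sphere and omit its index. With $x=1-A^2$, equation (8) gives $\eta=\omega A'/m>0$. It follows that

$$\frac{d\log\omega}{d\beta}=\frac{1-m\eta}{\beta},\qquad\frac{d\log x}{d\beta}=-\frac{2(1-x)m\eta}{\beta x}.$$

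Since $1+\eta=\omega x/m$, we obtain

$$x\frac{d}{dx}\log(1+\eta)=\frac12-\frac{x/(m\eta)-1}{2(1-x)},\qquad\eta(1)=\frac1m. \tag{9}$$

Wherever $\eta\ge x/m$, the right side is at least $1/2$, whereas $x\frac d{dx}\log(1+x/m)\le1/2$. Thus the ratio $(1+\eta)/(1+x/m)$ is nondecreasing once it exceeds $1$. It equals $1$ at $x=1$, so it never exceeds $1$. Hence $\eta\le x/m$, which is the stated bound. This also gives $m\eta<1$ for $\beta>0$, so $\omega$ is increasing.

For the comparison we may assume that both factors are spheres, since otherwise factor $i$ is a line. Put $F_i(\tau)=\eta_i(\lambda_i\tau)$, and define $F_j$ likewise. For $0<\tau<1/\lambda_j$, equation (9) becomes

$$\tau\frac d{d\tau}\log(1+F_i)=\frac12-\frac{\kappa_i\tau/F_i-1}{2(1-\lambda_i\tau)} .$$

Wherever $F_i\ge F_j$, we have

$$0\le\frac{\kappa_i\tau}{F_i}-1\le\frac{\kappa_j\tau}{F_j}-1,\qquad1-\lambda_i\tau\ge1-\lambda_j\tau>0 .$$

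So $(1+F_i)/(1+F_j)$ is nondecreasing once it exceeds $1$. At the endpoint $\tau=1/\lambda_j$, however, $F_i\le\kappa_i\tau\le\kappa_j\tau=F_j$. Hence $F_i\le F_j$ throughout. ∎

### A.4 The information inequality

For $c\in[0,1)^k$, let $N_c$ be the operator that multiplies a mode of degrees $\alpha$ by $\prod_jc_j^{\mu_j(\alpha_j)}$, with $0^0=1$.

**Lemma A.5 (Information inequality).** Every feasible map satisfies

$$\sum_i\omega_i(c_i)\big(\langle Y_i,N_cY_i\rangle_{L^2(p)}-c_i\big)\le0. \tag{10}$$

*Proof.* Draw a noisy copy $V$ of $U$, independently across factors. On a line, take $V_i=\sqrt{c_i}\,U_i+\sqrt{1-c_i}\,\xi_i$ with independent standard Gaussian noise. On a sphere, draw $V_i$ from the von Mises–Fisher law with direction $U_i$ and concentration $\beta_i$, where $A(\beta_i)^2=c_i$. The pair $(U,V)$ is exchangeable. Put $\bar Y_i=\mathbb E[Y_i\mid V]$.

*Step 1: the conditional means.* On a line, conditional expectation multiplies the Hermite polynomial of degree $a$ by $c_j^{a/2}$. On a sphere with $\beta_j>0$, the Funk–Hecke formula gives the multiplier $I_{\nu+a}(\beta_j)/I_\nu(\beta_j)$ on harmonics of degree $a$.

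Hartman and Watson (1974) proved that, for fixed $\beta>0$, the function $y\mapsto I_{\sqrt y}(\beta)$ is completely monotone on $(0,\infty)$. It is therefore log-convex on $[0,\infty)$. Since $(\nu+a)^2=\nu^2+m_j\mu_j(a)$, this yields

$$\frac{I_{\nu+a}(\beta_j)}{I_\nu(\beta_j)}\ge A(\beta_j)^{\mu_j(a)}=c_j^{\mu_j(a)/2}.$$

When $\beta_j=0$, the multiplier equals the right side. By Parseval's identity,

$$\mathbb E\|\bar Y_i\|^2\ge\langle Y_i,N_cY_i\rangle_{L^2(p)}. \tag{11}$$

*Step 2: the information budget.* Write $\mathrm{MI}$ for mutual information. Let $P_i(\cdot\mid V)$ be a conditional density with respect to the law of $U_i$. The blocks of $Y$ are independent, so nonnegativity of relative entropy and data processing give

$$\sum_i\mathbb E\log P_i(Y_i\mid V)\le\mathrm{MI}(Y;V)\le\mathrm{MI}(U;V)=\sum_i\mathrm{MI}(U_i;V_i). \tag{12}$$

*Step 3: the test densities.* We choose $P_i$ so that

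$$\mathbb E\log P_i(Y_i\mid V)-\mathrm{MI}(U_i;V_i)\ge\tfrac12\omega_i(c_i)\big(\mathbb E\|\bar Y_i\|^2-c_i\big). \tag{13}$$

For a line, use $\mathcal N(\bar Y_i,1-c_i)$. Here $\mathrm{MI}(U_i;V_i)=-\frac12\log(1-c_i)$, and the left side of (13) equals

$$\frac12-\frac{1-\mathbb E\bar Y_i^2}{2(1-c_i)}=\frac{\mathbb E\bar Y_i^2-c_i}{2(1-c_i)} .$$

For a sphere, the conditional law of $Y_i$ given $V$ is absolutely continuous, so $\|\bar Y_i\|<1$. Use the von Mises–Fisher law with mean $\bar Y_i$. Define $\Phi$ on $[0,1)$ by $\Phi(A(\beta)^2)=\beta A(\beta)-\psi(\beta)$. Then

$$\mathbb E\log P_i(Y_i\mid V)=\mathbb E\,\Phi(\|\bar Y_i\|^2),\qquad\mathrm{MI}(U_i;V_i)=\Phi(c_i).$$

Differentiation gives $\Phi'=\omega_i/2$. By Lemma A.4, $\Phi$ is convex, and its tangent at $c_i$ gives (13).

Summing (13) and using (11) and (12) proves the lemma. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of the exchange obstruction (Theorem 4.2)

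Since $b_i/m_i=1/(s_i\lambda_i)>1/(s_j\lambda_j)=b_j/m_j$, Lemma A.2 gives $n_i<n_j$.

In (1), the variables $U_i$, $v/\|v\|$, and $(\|v\|,v')$ are independent. The first two have the same law, so exchanging them preserves $p$. Polar decomposition of a Gaussian vector gives $\mathbb E\|v\|=\chi(n_i)/\chi(n_j)$. Hence the exchange map has $q_{ji}=b_i/b_j$. Keeping only this contribution to the correlation of blocks $i$ and $j$ in (3), we find

$$\tfrac12\big(\mathcal L_t(\mathrm{id})-\mathcal L_t(h^{\rm ex})\big)\ge b_i(s_j-s_i)e^{-\lambda_it}-r_j^2e^{-\lambda_jt}.$$

The right side is positive for $t>t_*$.

It remains to show that the identity is optimal among feasible affine maps. From here on, $i$ and $j$ range over all factors. A feasible affine map is linear and invertible, so the first two bounds in (6) are equalities. The array $\pi_{ij}=n_iq_{ij}$ therefore has row sums $n_i$ and column sums $n_j$.

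Put $\gamma_i=b_i/n_i$. The third bound in (6) reads $\sum_i\pi_{ij}\gamma_i\le n_j\gamma_j$. The two sides have the same sum over $j$, so equality holds for each $j$. Consequently,

$$\sum_{i,j}\pi_{ij}(\gamma_i-\gamma_j)^2=\sum_in_i\gamma_i^2-2\sum_jn_j\gamma_j^2+\sum_jn_j\gamma_j^2=0 .$$

By Lemma A.2, $q_{ij}>0$ is then possible only for two lines or two spheres of equal dimension. Within each such class, $(q_{ij})$ is doubly stochastic, and $\rho_i$ is an increasing function of $r_i^2$. Birkhoff's theorem and the rearrangement inequality give

$$\sum_{i,j}q_{ij}r_i^2\rho_j\le\sum_ir_i^2\rho_i .$$

By (3), the loss is at least that of the identity. ∎

### B.2 Proof of identifiability at every lag (Theorem 4.3)

We prove that $S\ge0$ for every feasible map. By (4), the identity is then optimal and every minimizer has $S\equiv0$. Lemma A.1 shows that every minimizer is orthogonal. Conversely, every feasible orthogonal map has the same loss as the identity.

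**(a) Ordered curvatures.** Order the factors by rate, breaking ties by curvature. Then both $(\lambda_i)$ and $(\kappa_i)$ are nondecreasing. Fix $\theta>0$ and choose

$$c_i=(1-\lambda_i/\theta)_+ .$$

A mode with eigenvalue $\ell<\theta$ involves only factors with $\lambda_j<\theta$. Bernoulli's inequality, together with $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$, gives

$$\prod_jc_j^{\mu_j(\alpha_j)}\ge1-\ell/\theta .$$

Hence $\langle Y_i,N_cY_i\rangle\ge1-\mathbb E\min(\Lambda_i,\theta)/\theta$, and (10) yields

$$\sum_i\frac{\omega_i(c_i)}{\theta r_i^2}\,S_i(\theta)\ge0. \tag{14}$$

Define

$$w_i=\begin{cases}1+\eta_i(\lambda_i/\theta),&\lambda_i\le\theta,\\ 1+\kappa_i/\theta,&\lambda_i>\theta.\end{cases}$$

If $\lambda_i\le\theta$, the coefficient in (14) equals $w_i$. If $\lambda_i>\theta$, it equals $(\lambda_i+\kappa_i)/\theta\ge w_i$, and $S_i(\theta)\le0$. Therefore $\sum_iw_iS_i(\theta)\ge0$. By Lemma A.4, the sequence $(w_i)$ is positive and nondecreasing.

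Let $w(\ell)=w_i$ for the last index $i$ with $\lambda_i\le\ell$, and let $w(\ell)=w_1$ if there is none. By (5), $S_i'(\ell)$ is nonnegative when $\lambda_i\le\ell$ and nonpositive otherwise. In both cases $(w(\ell)-w_i)S_i'(\ell)\ge0$. Thus

$$\int_0^\theta w(\ell)S'(\ell)\,d\ell\ge\sum_iw_iS_i(\theta)\ge0 .$$

Integration by parts gives

$$w(\theta^-)S(\theta)\ge\sum_{\lambda<\theta}\big(w(\lambda)-w(\lambda^-)\big)S(\lambda),$$

where the sum runs over the distinct rates below $\theta$. The jumps of $w$ are nonnegative. Letting $\theta$ run through the rates in increasing order, we conclude by induction that $S$ is nonnegative at every rate, and hence everywhere.

To verify strict concordance, let $\lambda_i<\lambda_j$ and recall that $1/s_i=\lambda_ib_i/m_i$. If factor $i$ is a line, or if both are spheres with $m_i\ge m_j$, Lemma A.2 gives $1/s_i<1/s_j$. Otherwise both are spheres with $m_i<m_j$, and $1/s_i=b_i\kappa_i<b_j\kappa_j=1/s_j$.

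**(b) Close rates.** Let $\lambda_{\min}<\ell<\lambda_{\max}$ be different from all rates, and put $J=\{j:\lambda_j\le\ell\}$. Since $\ell<2\lambda_{\min}$, every nonconstant mode with eigenvalue at most $\ell$ is linear. Apply (7) with $J'$ containing all factors. Concordance and (5) give

$$S'(\ell)=\sum_{j\in J}r_j^2-\sum_ir_i^2q_i\ge0 .$$

Thus $S$ is nondecreasing, and $S\ge0$.

**(c) Two rates.** By (b), we may assume that the rates are $\lambda$ and $\lambda'>2\lambda$. Put $x=\lambda/(\lambda'-\lambda)\in(0,1)$. Choose $c_i=1-x$ on the slow factors and $c_i=0$ on the fast ones.

A nonconstant mode with eigenvalue $\ell<\lambda'$ involves only slow factors, and $\ell/\lambda-1\in\{0\}\cup[1,\infty)$. By Bernoulli's inequality, its multiplier satisfies

$$(1-x)^{\ell/\lambda}\ge(1-x)\big(1-(\ell/\lambda-1)x\big)=(1-x)\frac{\lambda'-\ell}{\lambda'-\lambda}.$$

Also, $c_i=(1-x)(\lambda'-\lambda_i)/(\lambda'-\lambda)$ for every $i$. Hence (10) implies

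$$\sum_i\frac{\omega_i(c_i)}{r_i^2}\,S_i(\lambda')\ge0 .$$

On a slow factor, $S_i(\lambda')\ge0$, and Lemma A.4 bounds the coefficient above by $\lambda(1+x)/x=\lambda'$. On a fast factor, $S_i(\lambda')\le0$, and the coefficient is $n_i/r_i^2\ge\lambda'$. Replacing every coefficient by $\lambda'$ can only increase the sum. Therefore $S(\lambda')\ge0$, and so $S\ge0$. ∎

### B.3 Proof of approximate linear identifiability (Theorem 4.6)

The constant $C$ may change from line to line. We may assume that $\varepsilon$ is below a fixed small constant, since otherwise $B=I_d$ works.

By Section B.2, $S\ge0$. The profile is affine between consecutive eigenvalues, so (4) bounds its endpoint values, and hence its slope, by $C\varepsilon$ on each interval adjacent to a rate $\lambda$. Computing the jump of $S'$ at $\lambda$ from (5) gives

$$\sum_ir_i^2\|\Pi_\lambda Y_i\|_2^2\ge\sum_{j:\lambda_j=\lambda}r_j^2-C\varepsilon. \tag{15}$$

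We induct over the rates, with the notation of Lemma A.1. Suppose that $\|h_<-Bz_<\|_2^2\le C\varepsilon$; this is vacuous at the smallest rate. The vectors $h_<(Z)$ and $Z_<$ have the same nondegenerate covariance. For small $\varepsilon$, the matrix $B$ is therefore invertible with $\|B^{-1}\|\le C$. The vector $\tilde Z=B^{-1}h_<(Z)$ satisfies $\|\tilde Z-Z_<\|_2^2\le C\varepsilon$, and each of its moments is bounded independently of $h$.

Let $\phi$ be one of the finitely many nonlinear basis modes with eigenvalue $\lambda$. It is the restriction of a fixed polynomial in $z_<$. If $\lambda_i\ge\lambda$, then $Y_i$ is centered and independent of $\tilde Z$. The polynomial growth of $\nabla\phi$ and the Cauchy–Schwarz inequality give

$$\big\|\mathbb E[Y_i\phi(Z_<)]\big\|=\big\|\mathbb E\big[Y_i\big(\phi(Z_<)-\phi(\tilde Z)\big)\big]\big\|\le C\sqrt\varepsilon .$$

If $\lambda_i<\lambda$, the induction hypothesis gives $\|\Pi_\lambda Y_i\|_2^2\le C\varepsilon$.

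Take $J=\{j:\lambda_j=\lambda\}$ and $J'=\{i:\lambda_i\ge\lambda\}$. Then (15) becomes

$$\sum_{i\in J'}r_i^2q_i\ge\sum_{j\in J}r_j^2-C\varepsilon .$$

By (7) and strict concordance, $q_i\le C\varepsilon$ for $i\in J'\setminus J$. Substituting back gives $\sum_{j\in J}r_j^2(1-q_j)\le C\varepsilon$. This sum is the squared distance from the blocks of rate $\lambda$ to linear functions of the coordinates of rate $\lambda$, so the induction step is complete.

After the last rate, $\|h-Bz\|_2^2\le C\varepsilon$. As before $\|B^{-1}\|\le C$, which gives the bound on $B^{-1}h-z$. ∎

### B.4 Proof of the single transition (Theorem 4.7)

Write $\lambda_2/\lambda_1=1+\delta$ and $s_2/s_1=1+\delta'$. In the window, $\delta,\delta'>0$ and $(1+\delta)(1+\delta')=\zeta<\pi/2$. In particular, $\delta<1$ and $\delta\delta'\le(\sqrt\zeta-1)^2$.

Since $1+\delta<\zeta<n_1/m_1$, the quadratic eigenvalue $2\lambda_1n_1/m_1$ exceeds $\lambda_1+\lambda_2$. Thus every nonlinear mode has eigenvalue at least $\lambda_1+\lambda_2$.

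*Step 1: the identity is optimal when $\rho_1\ge0.48$.* For a feasible map, put

$$e_i=1-q_{i1}-q_{i2},\qquad E=r_1^2e_1+r_2^2e_2,\qquad a=1-q_{11},\qquad X=r_2^2q_{21}-r_1^2a .$$

The squared norms of $h$ on the slow linear, fast linear, and nonlinear modes are $r_1^2+X$, $r_2^2-X-E$, and $E$, respectively. Therefore (3) gives

$$\tfrac12\big(\mathcal L_t(h)-\mathcal L_t(\mathrm{id})\big)\ge\rho_2(1-\rho_1)E-(\rho_1-\rho_2)X. \tag{16}$$

By (6), $b_2q_{21}\le b_1a$ and $n_1q_{12}\le n_2(q_{21}+e_2)$. Since $a=q_{12}+e_1$, these imply

$$(1-\gamma)a\le e_1+\frac{n_2}{n_1}e_2 .$$

Moreover, $r_1^2n_2/n_1=\gamma s_1b_2\le r_2^2$. Hence

$$X\le(s_2-s_1)b_1a=\delta'r_1^2a\le\frac{\delta'E}{1-\gamma}. \tag{17}$$

Concavity of $y\mapsto y^\delta$ gives

$$\rho_1-\rho_2=\rho_2(\rho_1^{-\delta}-1)\le\rho_2\,\delta\,\frac{1-\rho_1}{\rho_1}.$$

The right side of (16) is therefore at least

$$\rho_2(1-\rho_1)E\left(1-\frac{\delta\delta'}{(1-\gamma)\rho_1}\right).$$

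Put $v=\zeta^{1/6}\in(1,1.08)$. By Lemma A.2,

$$\frac{\delta\delta'}{1-\gamma}\le\frac{(v^3-1)^2}{1-v^{-2}}=\frac{v-1}{v+1}\,v^2(v^2+v+1)^2<0.48 .$$

The last inequality holds because the expression increases with $v$ and equals $0.472\ldots$ at $v=1.08$. This proves Step 1.

*Step 2: there is only one transition.* Let $t_c$ be the supremum of the lags at which the identity is optimal. By Step 1 and Theorem 4.2, $e^{-\lambda_1t_c}<1/2$ and $t_c\le t_*$. For $t>t_c$ the identity is not optimal. By Section B.1, no affine map is optimal either.

Let $t<t_c$, and choose $t'>t$ at which the identity is optimal. Take a feasible map with $S\not\equiv0$. Its profile vanishes on $[0,\lambda_1]$, is affine on $[\lambda_1,\lambda_2]$, and is nondecreasing afterwards. By (4) at lag $t'$, it is positive somewhere. Hence there is a finite $\theta_0$ such that $S\le0$ before $\theta_0$ and $S\ge0$ after it. It follows that

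$$\int_0^\infty S(\theta)e^{-t(\theta-\theta_0)}\,d\theta>\int_0^\infty S(\theta)e^{-t'(\theta-\theta_0)}\,d\theta\ge0 .$$

So this map has strictly larger loss than the identity at lag $t$. Together with Lemma A.1, this proves the first assertion.

*Step 3: the limiting probe score.* The exchange map has squared norm $s_2b_1$ on the slow linear modes. If $\mathcal L_t(h_t)\le\mathcal L_t(h^{\rm ex})$, the quantities associated with $h_t$ therefore satisfy

$$\rho_1(r_1^2+X)+\rho_2(r_1^2+r_2^2)\ge\rho_1s_2b_1 .$$

Since $\rho_2/\rho_1\to0$, we get $\liminf X\ge(s_2-s_1)b_1$. The first inequality in (17) and $a\le1$ then force $a\to1$ and $X\to(s_2-s_1)b_1$. Thus $q_{11}\to0$ and $q_{21}\to b_1/b_2$.

The coordinates of the blocks $\sqrt{n_i}\,Y_i$ are centered and orthonormal. The best affine probe for the first factor therefore has

$$R^2=\sum_in_i\big\|\mathbb E[Y_iU_1^\top]\big\|_F^2=q_{11}+\frac{n_2}{n_1}q_{21}\longrightarrow\frac{n_2b_1}{n_1b_2}=\gamma .$$

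This proves the second assertion. ∎
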